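\documentclass[11pt,reqno]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,booktabs}
\usepackage[table]{xcolor}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{mythm}{Theorem}[section]
\newtheorem{myprop}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{myassump}{Assumption}[section]
\newtheorem{myremark}{Remark}[section]

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\z}{\bs{z}}
\newcommand{\bu}{\bs{u}}
\newcommand{\bv}{\bs{v}}
\newcommand{\bw}{\bs{w}}
\newcommand{\bq}{\bs{q}}
\newcommand{\br}{\bs{r}}
\newcommand{\bc}{\bs{c}}
\newcommand{\A}{\bs{A}}
\newcommand{\I}{\bs{I}}
\newcommand{\M}{\bs{M}}
\newcommand{\bP}{\bs{P}}
\newcommand{\X}{\bs{X}}
\newcommand{\Y}{\bs{Y}}
\newcommand{\Z}{\bs{Z}}
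\newcommand{\W}{\bs{W}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Dh}{\widehat{\mathsf{D}}_\sigma}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Computational Barrier for Convergent Plug-and-Play Proximal Gradient Descent: Structural Prior Mismatch Can Be Unavoidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Plug-and-play proximal gradient descent (PnP-PGD) converges with the exact MMSE denoiser. One may therefore expect that a large, well-trained network can be both accurate and convergent. We prove that this fails in general. If one-way functions exist, there is a prior, invariant under shifts, flips and rotations, on which a polynomial-size denoiser has vanishing error, while \emph{every} polynomial-size denoiser that makes PnP-PGD converge is asymptotically no better than denoising each pixel separately. The bound is sharp, holds for all architectures and training procedures, and survives equivariant averaging. A related gap appears for sparse rank-one matrices: vanishing error is efficiently achievable above signal strength $1$, but under a standard conjecture the threshold for efficient monotone denoisers is exactly $2$. Finally, heavy damping removes the barrier. Any denoiser can be converted, without data or retraining, into a gradient-step denoiser, and the conversion preserves accuracy when the mismatch is polynomially small.
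\end{abstract}

\section{Introduction}

In a linear inverse problem we observe $\y=\A\x+\bs{e}$, with a known operator $\A\in\R^{m\times n}$ and noise $\bs{e}$, and we wish to estimate the image $\x\in\R^n$. The variational approach solves
\begin{equation}\label{eq:obj}
\min_{\x}\ \lambda f(\x)+\phi(\x),\qquad f(\x)=\tfrac12\|\A\x-\y\|^2,
\end{equation}
for a regularizer $\phi$ and a weight $\lambda>0$. Proximal gradient descent treats Eq.~\eqref{eq:obj} by taking a gradient step on $f$ and then applying $\mathsf{prox}_\phi$. Plug-and-play methods~\citep{venkat} put a denoiser $\D$ in the place of $\mathsf{prox}_\phi$:
\begin{equation}\label{eq:pnp}\tag{PnP-PGD}
\begin{cases}
\z_{k+1}=\x_k-\lambda\nabla f(\x_k),\\
\x_{k+1}=(1-\theta)\x_k+\theta\,\D(\z_{k+1}).
\end{cases}
\end{equation}
The standard algorithm has $\theta=1$, and $0<\theta<1$ gives its damped version.

Convergence proofs ask that $\D$ have some structure, or stay close to a target denoiser that has it. \citet{xu2026a} use the term \emph{structural prior mismatch} for the deviation from the target that is caused by the architecture, and they propose to reduce it by equivariant averaging. We ask whether it can be removed. If a prior can be denoised well by an efficient network, can it be denoised well by an efficient network for which \eqref{eq:pnp} converges?

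\section{Theory}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Work} & \textbf{Denoiser} & \textbf{Conclusion}\\
\midrule
\multicolumn{3}{l}{\emph{Sufficient conditions for convergence}}\\
\midrule
\citet{ryu} & Lipschitz residual & fixed-point convergence\\
\citet{xu2020} & exact MMSE & stationarity\\
\citet{hurault2022b} & proximal & stationarity\\
\citet{xu2026a} & near a proximal target & stationarity up to the mismatch\\
\midrule
\multicolumn{3}{l}{\emph{The cost of convergence}}\\
\midrule
\rowcolor{green!25} Theorem~\ref{thm:main} (OWF) & efficient and convergent & no better than pixelwise\\
\rowcolor{green!25} Theorem~\ref{thm:spike} (SW) & efficient and monotone & threshold moves from $1$ to $2$\\
\rowcolor{green!25} Theorem~\ref{thm:damp} & small mean-square mismatch & polynomial damping suffices\\
\bottomrule
\end{tabular}
\caption{Earlier guarantees and the results of this paper. OWF = one-way functions, SW = hardness of the spiked Wishart problem.}
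\end{table}

This section studies how much accuracy a convergence guarantee costs. Known guarantees cover denoisers with a Lipschitz residual~\citep{ryu}, MMSE denoisers~\citep{xu2020}, firmly nonexpansive or pseudo-contractive networks~\citep{pesquet,wei}, and gradient or proximal architectures~\citep{hurault2022a,hurault2022b,fang}; see also \citet{pritchard}. Mismatch is treated by \citet{shoushtari} and \citet{xu2026a,xu2026b}, and stabilization without retraining by \citet{terris} and \citet{sinha}. We know of no earlier lower bound that applies to all efficient convergent denoisers. Such a bound has to be computational, because the MMSE denoiser is both optimal and convergent.

The closest earlier results separate efficient classifiers from efficient robust classifiers~\citep{bubeck,degwekar}. From them we borrow the idea of a short, fragile part of the input that makes the task easy. Their conclusion does not transfer directly, since convergence does not imply robustness: a convergent denoiser can have an arbitrarily large Lipschitz constant. There are analogous separations for truthful mechanisms~\citep{pss} and for resilient sparse PCA~\citep{dorsi}. \citet{gupta} use one-way functions to construct inverse problems that are themselves hard, whereas our operators are close to the identity. Our contributions are the following.
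\begin{itemize}
\item We construct a symmetric prior that is easy to denoise, on which efficient convergent denoisers gain nothing over a pixelwise rule (Theorem~\ref{thm:main}).
\item For sparse rank-one matrices, we find the exact signal strength above which efficient monotone denoisers achieve vanishing error (Theorem~\ref{thm:spike}).
\item We show that gradient structure, unlike monotonicity, can be obtained at polynomial cost. This restores convergence under polynomial damping (Theorem~\ref{thm:damp}).
\end{itemize}

\subsection{PnP-PGD with Efficient Denoisers}

Fix $\sigma>0$. Given a prior $p$, let $\z=\x+\sigma\bs\xi$ with $\x\sim p$ and an independent $\bs\xi\sim\mathcal N(0,\I)$, and let $p_\sigma$ be the density of $\z$. A denoiser is a measurable map $\D:\R^n\to\R^n$, and its risk per pixel is
\[
\Risk(\D)=\tfrac1n\,\E\|\D(\z)-\x\|^2 .
\]
The target denoiser is the MMSE estimator $\D_\sigma(\z)=\E[\x\mid\z]=\z+\sigma^2\nabla\log p_\sigma(\z)$. By orthogonality, the mean-square mismatch of $\D$ equals its excess risk:
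\begin{equation}\label{eq:pyth}
\E\|\D(\z)-\D_\sigma(\z)\|^2=n\big(\Risk(\D)-\Risk(\D_\sigma)\big).
\end{equation}
We call $\D$ \emph{monotone} if $\ip{\D(\z)-\D(\z')}{\z-\z'}\ge0$ for all $\z,\z'$. MMSE denoisers and proximal operators, including those of nonconvex functions, are monotone.

\begin{mydef}[Convergent denoiser]
$\D$ is $\theta$-convergent if $\|\D(\z_{k+1})-\x_k\|\to0$ along \eqref{eq:pnp} for all $\A,\y,\x_0$ and $\lambda$ with $\lambda\|\A\|^2<1$. It is convergent if this holds for $\theta=1$.
\end{mydef}
For $\theta=1$ this only asks that $\x_{k+1}-\x_k\to0$, under the usual step size condition. No regularizer has to exist.

\begin{mydef}[Efficient denoiser]\label{def:eff}
A sequence of denoisers, one for each $n$, is efficient if there is a constant $C$ such that $\|\D(\z)\|\le n^C(1+\|\z\|)$, and a Boolean circuit of size $n^C$ computes $\D(\z)$ to within Euclidean distance $1$ at every point of the grid $\Gamma=(2^{-n}\mathbb Z\cap[-n,n])^n$.
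\end{mydef}
Only the cost of evaluation is restricted. The weights of a network may come from unlimited data, unlimited training time and full knowledge of $p$.

The next proposition is a version of the descent arguments of \citet{xu2020} and \citet{hurault2022a,hurault2022b}.

\begin{myprop}\label{prop:descent}
Let $\D=\mathrm{Id}-\nabla g_\sigma$, where $g_\sigma$ is $\mathcal C^1$ and bounded below, and $\frac{1+L}2\|\cdot\|^2-g_\sigma$ is convex for some $L\ge0$. Then $\D$ is $\theta$-convergent for $0<\theta\le1/(1+L)$. In particular, every MMSE denoiser is convergent.
\end{myprop}

Our baseline for binary images is the pixelwise rule $\D^{\rm pix}_\sigma(\z)=\tanh(\z/\sigma^2)$. It is efficient, and it is convergent because it is the MMSE denoiser for independent uniform signs. For every prior on $\{\pm1\}^n$ its risk is
\[
m_\sigma=\E\big(1-\tanh((1+\sigma\xi)/\sigma^2)\big)^2\in(0,1),\qquad \xi\sim\mathcal N(0,1).
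\]

\subsection{Theoretical Analysis}

\begin{myassump}\label{ass:owf}
There exist one-way functions secure against polynomial-size circuits.
\end{myassump}
We use this through the theorem of \citet{hill}. For any polynomially bounded output length $N=N(b)$, it gives a \emph{pseudorandom generator} $\mathsf G:\{\pm1\}^b\to\{\pm1\}^N$ of polynomial circuit size. This means that no polynomial-size circuit distinguishes $\mathsf G(\bs s)$, with $\bs s$ uniform, from a uniform string with inverse-polynomial advantage. Some hardness assumption is needed. If $\mathsf{NP}$ had polynomial-size circuits, approximate counting~\citep{stockmeyer} would make $\D_\sigma$ efficient for every efficiently samplable binary prior.

\begin{myassump}\label{ass:group}
$\mathcal G$ is a group of pixel permutations $\T_g$, of size polynomial in $n$. Every element other than the identity fixes at most $n/4$ pixels.
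\end{myassump}
This covers the trivial group. It also covers the group generated by the cyclic shifts, flips and quarter turns of a large square image.

\begin{mythm}\label{thm:main}
Fix $\sigma>0$ and $0<\gamma<1/4$. Under Assumptions~\ref{ass:owf}--\ref{ass:group}, there are efficiently samplable $\mathcal G$-invariant priors $p$ on $\{\pm1\}^n$ with the following properties.
\begin{itemize}
\item[(i)] There is an efficient $\mathcal G$-equivariant denoiser $\Dh$, with values in $[-1,1]^n$, such that $\Risk(\Dh)\le\exp(-n^{\gamma/3})$ for all large $n$.
\item[(ii)] Let $\D$ be \textbf{any} efficient denoiser and fix $\delta>0$. Suppose that $n$ is large and $\Risk(\D)\le m_\sigma-\delta$. Then for every $\theta\in[n^{2\gamma-1/2},1]$ there are $\A,\y,\x_0$, with $\|\A\|<1$ and $\|\A-\I\|\le144\,n^{-\gamma}/\delta$, such that \eqref{eq:pnp} with $\lambda=1$ has period two and
\[
\|\D(\z_{k+1})-\x_k\|\ge\frac{\delta}{24}\sqrt n\qquad\text{for all }k.
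\]
\item[(iii)] For the same $\D$ and $n$, the quotient $\ip{\D(\z)-\D(\z')}{\z-\z'}/\|\z-\z'\|^2$ is at least $\frac{\delta}{36}n^{1/2-\gamma}$ for some pair $\z,\z'$, and at most $-\frac{\delta}{36}n^{1/2-\gamma}$ for another.
\end{itemize}
Suppose in addition that $\|\D(\z)\|\le B(\sqrt n+\|\z\|)$ for a constant $B$. Then, with probability at least $c(\sigma,B)\delta^2>0$ over the noisy image $\z$, the data in (ii) can be chosen with $\|\y-\z\|=o(\sqrt n)$.
\end{mythm}

The oscillation thus has constant size per pixel, and it occurs on a vanishing perturbation of the denoising problem itself. Part (iii) shows that an accurate efficient denoiser is not monotone, is not pseudo-contractive, and has no dimension-free Lipschitz constant.

\begin{mycor}[Unavoidable structural mismatch]\label{cor}
For these priors, every efficient convergent denoiser satisfies
\[
\Risk(\D)\ge m_\sigma-o(1)\qquad\text{and}\qquad\E\|\D(\z)-\D_\sigma(\z)\|^2\ge(m_\sigma-o(1))\,n,
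\]
and $\D_\sigma^{\rm pix}$ attains both bounds. The bounds also hold for the equivariant average $|\mathcal G|^{-1}\sum_g\T_g^{-1}\D\,\T_g$ of any efficient denoiser, whenever that average is convergent. If either efficiency or convergence is dropped, risk $\exp(-n^{\gamma/3})$ is achievable.
\end{mycor}

\begin{myremark}\label{rem:eps}
\citet{xu2026a} obtain stationarity when the proximal errors $\epsilon_k$ are summable. Their assumptions place $\D(\z_k)$ within $2\sqrt{\epsilon_k}$ of the output of a monotone target. On the cycle in (ii), $\D$ is at distance at least $\delta\sqrt n/24$ from any given monotone map at one of the two inputs. Hence $\epsilon_k\ge\delta^2n/48^2$ at every second step, whichever target is chosen. This happens even for $\Dh$, which is exactly equivariant and has vanishing mean-square mismatch.
\end{myremark}

\begin{myremark}
The theorem excludes a guarantee that holds for all problems and initializations, which is the usual form of a PnP convergence theorem. The bad instance depends on $\D$. We do not claim that the cycle is attracting, or that natural images behave like this prior.
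\end{myremark}

\subsection{Monotone Denoisers for a Sparse Rank-One Prior}

We next show a gap for a classical prior. Images are now symmetric $d\times d$ matrices with the Frobenius inner product. Let $V$ equal $\pm\rho^{-1/2}$ with probability $\rho/2$ each, and $0$ otherwise. Let $\bv\in\R^d$ have independent entries distributed as $V/\sqrt d$, and put $\bu=\bv/\|\bv\|$ (any unit vector if $\bv=0$). We observe
\[
\Y=\X+\Z,\qquad \X=\nu\,\bu\bu^\top,\qquad \Z\sim\mathrm{GOE}(d).
\]
The entries of $\Z$ have variance $1/d$ off the diagonal and $2/d$ on it, so $\Z$ is white noise in this space. The signal strength $\nu$ and the sparsity $\rho$ are fixed as $d\to\infty$.

A denoiser has \emph{relative error at most $e$} if $\|\D(\Y)-\X\|_F\le e\nu$ with probability tending to one. It is \emph{bounded} if $\|\D(\Y)\|_F\le B$ whenever $\|\Y\|_{\rm op}\le3$, with $B$ independent of $d$. As is customary for this model, algorithms work with real numbers. In this subsection \emph{efficient} means computable to Frobenius accuracy $1/d$ in polynomial time.

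\begin{myassump}\label{ass:wishart}
Fix $\rho,\alpha\in(0,1)$ and $\beta\in(-1,0)$. No randomized polynomial-time test distinguishes, with error probability tending to zero, $\lceil\alpha d\rceil$ independent samples of $\mathcal N(0,\I)$ from as many samples of $\mathcal N(0,\I+\beta\bv\bv^\top)$, where $\bv$ is drawn once and hidden. (On the rare event $\beta\|\bv\|^2<-1$, the samples are standard.)
\end{myassump}
This is a case of the spiked Wishart conjecture below the spectral threshold. \citet{bkw} give low-degree evidence for it and use it to show hardness of certification.

\begin{mythm}\label{thm:spike}
In the sparse rank-one model:
\begin{itemize}
\item[(i)] If $\nu>1$ and $e>0$, then for all small $\rho$ some efficient denoiser has relative error at most $e$.
\item[(ii)] If $\nu>2$, this denoiser can be chosen bounded, monotone and convergent.
\item[(iii)] If $0<\nu<2$, then under Assumption~\ref{ass:wishart} no efficient bounded monotone denoiser has relative error at most $(2-\nu)/16$, for any $\rho\in(0,1)$.
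\end{itemize}
\end{mythm}
Part (i) is standard; see \citet{mv} for sharper results. Part (ii) uses the relaxation of \citet{aspremont}. The main point is (iii), which combines the quiet planting of \citet{bkw} with a reflection coupling. For $1<\nu<2$, it rules out every efficient bounded proximal denoiser, with a convex or nonconvex regularizer. Unlike Theorem~\ref{thm:main}, it assumes monotonicity and not merely convergence.

\subsection{Damped PnP-PGD with a Mismatched Denoiser}

By Theorem~\ref{thm:main}, an accurate efficient denoiser can require $\theta\le n^{-1/2+o(1)}$. Our last result shows that inverse-polynomial damping is enough, for every bounded prior on which a sufficiently well-trained denoiser is available. It needs no hardness assumption.

\begin{mythm}\label{thm:damp}
Fix $\sigma>0$. For $n\ge1$ and $0<\varepsilon<1$ there is $N=\mathrm{poly}(n/\varepsilon)$ such that any measurable $\Dh:\R^n\to[-1,1]^n$ can be converted into a denoiser $\D^{\rm GS}_\sigma=\mathrm{Id}-\nabla g_\sigma$ with the following properties.
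\begin{itemize}
\item[(i)] At any $\z$, an unbiased estimate of $\D^{\rm GS}_\sigma(\z)$ with total variance at most $N$ can be computed from at most $N$ calls to $\Dh$. No data are used.
\item[(ii)] $\D^{\rm GS}_\sigma$ is $\theta$-convergent for $0<\theta\le1/(1+N)$.
\item[(iii)] For every prior on $[-1,1]^n$ with $\E\|\Dh(\z)-\D_\sigma(\z)\|^2\le1/N$, we have $\E\|\D^{\rm GS}_\sigma(\z)-\D_\sigma(\z)\|^2\le\varepsilon$.
\end{itemize}
\end{mythm}
The theorem applies to the denoiser of Theorem~\ref{thm:main}(i). Log-densities can be estimated from scores at all noise levels~\citep{chewi}, but here only one level is available. Our polynomial is far too large for practical use, and we do not determine the best exponent of $\theta$.

\section{Proofs}

\subsection{Warm-up}

\begin{proof}[Proof of Proposition~\ref{prop:descent}]
Put $\M=\I-\lambda\A^\top\A$ and $\bq=\lambda\A^\top\y$, so that $0\prec\M\preceq\I$ and $\z_{k+1}=\M\x_k+\bq$. Define
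\[
\Psi(\z)=\tfrac12\ip{\z-\bq}{\M^{-1}(\z-\bq)}-\tfrac12\|\z\|^2+g_\sigma(\z).
\]
The quadratic part is strictly convex along each eigenvector of $\M$ with eigenvalue below $1$. It vanishes along the others, because $\bq\perp\ker\A$. Hence $\Psi$ is bounded below.

We have $\br_k:=\nabla\Psi(\z_{k+1})=\x_k-\D(\z_{k+1})$ and $\z_{k+2}=\z_{k+1}-\theta\M\br_k$. The convexity assumption and $\I\preceq\M^{-1}$ give
\[
\Psi(\z+\bs e)\le\Psi(\z)+\ip{\nabla\Psi(\z)}{\bs e}+\tfrac{1+L}2\ip{\bs e}{\M^{-1}\bs e}.
\]
So each step decreases $\Psi$ by at least $\frac\theta2\ip{\br_k}{\M\br_k}$, and $\br_k\to0$.

For an MMSE denoiser, $g_\sigma=-\sigma^2\log p_\sigma$ is bounded below, and $\frac12\|\cdot\|^2-g_\sigma$ has Hessian $\mathrm{Cov}(\x\mid\z)/\sigma^2\succeq0$. Thus $L=0$ is allowed.
\end{proof}

In the other direction, one strong violation of monotonicity produces a cycle.

\begin{mylem}\label{lem:cycle}
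Given $\z,\z'$, put $\bs\Delta=\z'-\z$ and $\bs\omega=\D(\z)-\D(\z')$. Suppose that $\ip{\bs\omega}{\bs\Delta}>0$ and
\[
\kappa:=\frac{2-\theta}{\theta}\cdot\frac{\|\bs\Delta\|^2}{\ip{\bs\omega}{\bs\Delta}}\le\frac14 .
\]
Then there are $\A,\y,\x_0$ with $\|\A\|<1$, $\|\A-\I\|\le2\kappa$ and
\[
\|\y-\z\|\le4\kappa\big(\|\z\|+\|\D(\z)\|+\|\D(\z')\|\big),
\]
such that \eqref{eq:pnp} with $\lambda=1$ has period two. The inputs of $\D$ alternate between $\z$ and $\z'$, and $\|\D(\z_{k+1})-\x_k\|=\|\bs\omega\|/(2-\theta)$.
\end{mylem}
\begin{proof}
Let $\bv=\theta\bs\omega/(2-\theta)$ and
\[
\M=\frac{\bs\Delta\bs\Delta^\top}{\ip{\bv}{\bs\Delta}}+\kappa\Big(\I-\frac{\bv\bv^\top}{\|\bv\|^2}\Big).
\]
Both terms are positive semidefinite with norm at most $\kappa$, and their kernels meet only at zero. So $0\prec\M\preceq2\kappa\I$, and $\M\bv=\bs\Delta$. Set
\[
\A=(\I-\M)^{1/2},\qquad \x_0=\tfrac12\big(\D(\z)+\D(\z')-\bv\big),\qquad \y=\A^{-1}(\z-\M\x_0).
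\]
The gradient step $\x\mapsto\M\x+\A\y$ sends $\x_0$ to $\z$ and $\x_0+\bv$ to $\z'$. Moreover,
\[
\D(\z)-\x_0=\frac{\bs\omega}{2-\theta},\qquad \D(\z')-(\x_0+\bv)=-\frac{\bs\omega}{2-\theta}.
\]
Hence $\x_1=\x_0+\bv$ and $\x_2=\x_0$. The norm bounds follow from $\|\A-\I\|\le2\kappa$, $\|\A^{-1}\|\le2$, and the fact that $\x_0$ is a convex combination of $\D(\z)$ and $\D(\z')$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{The prior.}
Set
\[
b=\lceil n^{\gamma/2}\rceil,\qquad \ell=2b^2,\qquad \eta=n^{\gamma-1/2}.
\]
Then $\eta\to0$ and $\sqrt\ell=o(\eta\sqrt n)$. Let $\mathsf G:\{\pm1\}^b\to\{\pm1\}^{n-\ell}$ be a pseudorandom generator. Write $\odot$ for the entrywise product, and let $\mathrm{rep}$ repeat each entry of a string $b$ times. For a fixed mask $\bs\mu\in\{\pm1\}^n$, define the codewords
\[
\bc(\bs a,\bs s)=\bs\mu\odot\big(\mathrm{rep}(\bs a),\ \mathrm{rep}(\bs a\odot\bs s),\ \mathsf G(\bs s)\big),\qquad \bs a,\bs s\in\{\pm1\}^b .
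\]
We call the first $\ell$ pixels the \emph{key} and the others the \emph{body}. The key determines $\bs s$, but each single key pixel is independent of $\bs s$ when $\bs a$ is uniform.

We choose the mask so that
\begin{equation}\label{eq:sep}
\ip{\T_g\bc'}{\bc}\le n/2\qquad\text{for all codewords }\bc,\bc'\text{ and all }g\ne\mathrm{id}.
\end{equation}
To see that this is possible, take $\bs\mu$ uniform. Each inner product in Eq.~\eqref{eq:sep} has mean at most $n/4$, since only the fixed pixels of $g$ contribute to the mean. Flipping one entry of $\bs\mu$ changes it by at most $4$. By McDiarmid's inequality, Eq.~\eqref{eq:sep} fails with probability at most $|\mathcal G|16^be^{-n/128}$, which is below $1$ for large $n$.

The prior $p$ is the law of $\x=\T_g\bc(\bs a,\bs s)$, with $g,\bs a,\bs s$ independent and uniform.

\paragraph{Proof of (i).}
Given $\z$, remove the mask and take the sign of the sum over each of the $2b$ key blocks. These signs determine $(\bs a,\bs s)$, and hence a codeword $\widehat\bc(\z)$. For each $g$, form the candidate $\T_g\widehat\bc(\T_g^{-1}\z)$. Let $\Dh(\z)$ be the average of the candidates having the largest inner product with $\z$. This map is efficient and equivariant.

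By equivariance we may assume that $\x=\bc$ is a codeword. Then $\widehat\bc(\z)\ne\bc$ with probability at most $2be^{-b/(2\sigma^2)}$. For $g\ne\mathrm{id}$, Eq.~\eqref{eq:sep} gives $\|\T_g\bc'-\bc\|^2\ge n$, so $\ip{\T_g\bc'}{\z}\ge\ip{\bc}{\z}$ with probability at most $e^{-n/(8\sigma^2)}$. Therefore, for large $n$,
\[
\Risk(\Dh)\le4\big(2be^{-b/(2\sigma^2)}+|\mathcal G|4^be^{-n/(8\sigma^2)}\big)\le\exp(-n^{\gamma/3}).
\]

\paragraph{The two-point lemma.}
A denoiser that beats the pixelwise rule must correlate with the error of that rule. We move $\z$ slightly along this error and erase the key. For every efficient observer, the new point then behaves like a conditional expectation of the old one, so the denoiser's output at the new point cannot correlate with the displacement.

\begin{mylem}\label{lem:two}
Let $\D$ be efficient, let $n$ be large with $\Risk(\D)\le m_\sigma-\delta$, and let $t\in\{\eta,-\eta\}$. The noisy image $\z$ can be coupled with a point $\z'$ so that, with positive probability,
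\begin{equation}\label{eq:two}
\|\z\|\le(1+2\sigma)\sqrt n,\qquad\|\z'-\z\|\le3\eta\sqrt n,\qquad \frac1t\ip{\D(\z)-\D(\z')}{\z'-\z}\ge\frac{\delta n}4 .
\end{equation}
If $\|\D(\z)\|\le B(\sqrt n+\|\z\|)$ everywhere, this probability is at least $c(\sigma,B)\delta^2$.
\end{mylem}

\begin{proof}
Let $\bP$ be the coordinate projection onto the body of $\x$. It depends only on $g$. Define
\[
\bu=\z+t\x,\qquad \br_t=\x-\tanh\big((1+t)\bu/\sigma^2\big),\qquad \z^\circ=\bP(\z+t\br_t),
\]
and put $\br_0=\x-\D_\sigma^{\rm pix}(\z)$. Let $\z'\in\Gamma$ be obtained from $\z^\circ$ by clipping and rounding each coordinate. We will use the identities
\begin{equation}\label{eq:ident}
\z^\circ=\bP\Big(\bu-t\tanh\big((1+t)\bu/\sigma^2\big)\Big),\qquad \frac{\z^\circ-\z}t=\bP\br_t-\frac{(\I-\bP)\z}{t}.
\end{equation}
Our goal is to bound from below the mean of $S=t^{-1}\ip{\D(\z)-\D(\z')}{\z^\circ-\z}$.

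\emph{Step 1: $\D(\z)$ correlates with the displacement.}
By symmetry, the conditional means of $(\br_0)_i^2$ and of $\tanh(z_i/\sigma^2)(\br_0)_i$ do not depend on the value $x_i=\pm1$. They therefore equal their means for a uniform sign, which are $m_\sigma$ and $0$. Expanding the square gives
\[
\|\D(\z)-\x\|^2\ge\|\bP(\D(\z)-\x)\|^2\ge\|\bP\br_0\|^2-2\ip{\D(\z)-\D_\sigma^{\rm pix}(\z)}{\bP\br_0}.
\]
Taking expectations, we get $\E\ip{\D(\z)}{\bP\br_0}\ge(\delta n-\ell)/2$.

Since $\Risk(\D)\le1$, we have $\E\|\D(\z)\|^2\le4n$. Also $|(\br_t-\br_0)_i|\le\eta(|z_i|+2)/\sigma^2$ and $\E\|(\I-\bP)\z\|^2=(1+\sigma^2)\ell$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:ident} now give
\[
t^{-1}\E\ip{\D(\z)}{\z^\circ-\z}\ge\frac{\delta n}2-O\Big(\ell+\eta n+\frac{\sqrt{n\ell}}\eta\Big)=\frac{\delta n}2-o(n).
\]

\emph{Step 2: $\D(\z')$ does not correlate with the key.}
The point $\z'$ is determined by $(g,\bs s,\bP\bs\xi)$. Given these variables, each of $\bs a$ and $\bs a\odot\bs s$ is uniform, and the noise on the key is centered. Hence $\E\ip{\D(\z')}{(\I-\bP)\z}=0$.

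\emph{Step 3: $\D(\z')$ does not correlate with $\bP\br_t$.}
Fix $g$ and $\bs\xi$. Replace $\mathsf G(\bs s)$ by an arbitrary string $\bw\in\{\pm1\}^{n-\ell}$, and denote the resulting value of $\ip{\D(\z')}{\bP\br_t}$ by $\Phi_{g,\bs\xi}(\bw)$. This value does not depend on the key.

Each coordinate of $\z'$ and of $\bP\br_t$ depends on at most one bit of $\bw$. Its two possible values can be stored in a circuit, exactly for $\z'$ and to $n$ bits for $\br_t$. Since $\|\br_t\|\le2\sqrt n$, Definition~\ref{def:eff} yields a circuit that computes an integer $\widetilde\Phi(\bw)$ within $3\sqrt n$ of $\Phi_{g,\bs\xi}(\bw)$. The size of this circuit and $\max|\widetilde\Phi|$ are bounded by a polynomial in $n$ that does not depend on $(g,\bs\xi)$.

Apply pseudorandomness to each of the polynomially many tests $\{\widetilde\Phi\ge j\}$ and sum over $j$. This shows that $\E\widetilde\Phi(\mathsf G(\bs s))-\E\widetilde\Phi(\bw)=o(1)$ for uniform $\bw$. The bound is uniform in $(g,\bs\xi)$, because security holds against the best circuit of each polynomial size. Averaging over $(g,\bs\xi)$, we obtain
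\[
\E\ip{\D(\z')}{\bP\br_t}=\E\,\Phi_{g,\bs\xi}(\bw)+O(\sqrt n).
\]
When $\bw$ is uniform, the body pixels are independent uniform signs given $g$. Since $\bu=(1+t)\x+\sigma\bs\xi$, the posterior mean of a body pixel is $\tanh((1+t)u_i/\sigma^2)$. Thus $\E[\bP\br_t\mid g,\bP\bu]=0$. By Eq.~\eqref{eq:ident}, $\z'$ is a function of $(g,\bP\bu)$, so $\E\,\Phi_{g,\bs\xi}(\bw)=0$.

\emph{Step 4: conclusion.}
Steps 1--3 give $\E S\ge\delta n/2-o(n)$. The event
\[
\Omega=\{\|\bs\xi\|\le2\sqrt n,\ \|(\I-\bP)\bs\xi\|\le2\sqrt\ell\}
\]
fails with probability at most $2e^{-\ell/2}$, and $\E S^2$ is polynomially bounded. So $\E[S\mathbf 1_\Omega]\ge0.4\,\delta n$ for large $n$. By the Cauchy--Schwarz inequality,
\[
\mathbb P\big(\Omega\cap\{S\ge0.3\,\delta n\}\big)\ge\frac{(0.1\,\delta n)^2}{\E S^2}>0 .
\]
On $\Omega$ no clipping occurs, so $\|\z'-\z^\circ\|\le\sqrt n\,2^{-n}$. Also $\|\z^\circ-\z\|\le2\eta\sqrt n+(1+2\sigma)\sqrt\ell$. Hence Eq.~\eqref{eq:two} holds on the displayed event for large $n$.

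Under the linear growth bound, both $\|\D(\z)-\D(\z')\|$ and $\|\z^\circ-\z\|/\eta$ have fourth moment $O(n^2)$. Then $\E S^2=O(n^2)$, which gives the last claim.
\end{proof}

\paragraph{Proof of (ii) and (iii).}
Take a pair satisfying Eq.~\eqref{eq:two}, and define $\bs\Delta,\bs\omega$ as in Lemma~\ref{lem:cycle}. Then
\begin{equation}\label{eq:slope}
\mathrm{sign}(t)\,\frac{\ip{\bs\omega}{\bs\Delta}}{\|\bs\Delta\|^2}\ge\frac{\delta}{36\eta},\qquad\|\bs\omega\|\ge\frac{\delta\sqrt n}{12}.
\end{equation}
The two signs of $t$ give (iii). For $t=\eta$ and $\theta\ge n^{2\gamma-1/2}$, we have $\kappa\le72\eta/(\theta\delta)\le72n^{-\gamma}/\delta$. Lemma~\ref{lem:cycle} then gives (ii). Under the linear growth bound it also gives $\|\y-\z\|=O(\kappa\sqrt n)=o(\sqrt n)$. \qed

\subsection{Proof of Corollary~\ref{cor} and Remark~\ref{rem:eps}}

Theorem~\ref{thm:main}(ii) with $\theta=1$ shows that an efficient convergent denoiser has $\Risk(\D)>m_\sigma-\delta$ for each $\delta>0$ and all large $n$. The mismatch bound follows from Eq.~\eqref{eq:pyth} and $\Risk(\D_\sigma)\le\Risk(\Dh)=o(1)$. Group averaging preserves efficiency, because $|\mathcal G|$ is polynomial and $\Gamma$ is invariant. The last claim of the corollary holds because $\Dh$ is efficient and $\D_\sigma$ is convergent.

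For the remark, let $\mathsf F$ be monotone and take $t=\eta$. Since $\ip{\mathsf F(\z)-\mathsf F(\z')}{\z'-\z}\le0$, Eq.~\eqref{eq:two} gives
\[
\frac{\delta\eta n}4\le3\eta\sqrt n\,\big(\|\D(\z)-\mathsf F(\z)\|+\|\D(\z')-\mathsf F(\z')\|\big).
\]
So one of the two distances is at least $\delta\sqrt n/24$. \qed

\subsection{Proof of Theorem~\ref{thm:spike}}

Limits and $o(1)$ terms are in probability as $d\to\infty$. We use three standard facts~\citep{bai,bgn}.
\begin{itemize}
\item[(F1)] The spectrum of $\Z$ converges to the semicircle law on $[-2,2]$, and $\|\Z\|_{\rm op}\to2$.
\item[(F2)] For $\nu>1$, the top unit eigenvector $\bs\varphi$ of $\Y$ satisfies $\ip{\bs\varphi}{\bu}^2\to1-\nu^{-2}$.
\item[(F3)] If $N/d\to\alpha\in(0,1)$, the least singular value of a $(d-1)\times N$ standard Gaussian matrix is $(1-\sqrt\alpha+o(1))\sqrt d$.
\end{itemize}
Below, $G$ is a standard normal variable independent of $V$.

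\paragraph{Proof of (i).}
Output $\nu\widetilde\bv\widetilde\bv^\top$, where
\[
\widetilde v_i=(\rho d)^{-1/2}\,\mathrm{sign}(\varphi_i)\,\mathbf 1\{\sqrt d\,|\varphi_i|>\rho^{-1/4}\}.
\]
The output does not depend on the sign of $\bs\varphi$, so assume $\ip{\bs\varphi}{\bu}\ge0$. By rotational invariance, the component of $\bs\varphi$ orthogonal to $\bu$ has a uniform direction. Put $a=\sqrt{1-\nu^{-2}}$. By (F2), the empirical law of $\sqrt d\,(v_i,\varphi_i)$ tends to the law of $(V,aV+G/\nu)$. For small $\rho$ it follows that
\[
\|\widetilde\bv-\bv\|^2\le4\,\mathbb P(G>a\rho^{-1/2}-\rho^{-1/4})+\rho^{-1}\mathbb P(|G|>\rho^{-1/4})+o(1).
\]
Both terms vanish as $\rho\to0$, and $\|\bv-\bu\|\to0$.

\paragraph{Proof of (ii).}
Let $\mathcal K=\{\bs U\succeq0:\ \mathrm{tr}\,\bs U=1,\ \sum_{ij}|U_{ij}|\le2\rho d\}$ and
\[
\D(\Y)=\nu\widehat{\bs U},\qquad\widehat{\bs U}=\operatorname*{arg\,max}_{\bs U\in\mathcal K}\ \ip{\Y}{\bs U}-\tfrac\rho2\|\bs U\|_F^2 .
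\]
This denoiser is efficient and bounded. It is the gradient of a convex, Lipschitz, $\mathcal C^1$ function. Hence it is monotone, and it is convergent by Proposition~\ref{prop:descent}.

The support of $\bu$ has size $(1+o(1))\rho d$. So with high probability $\bu\bu^\top\in\mathcal K$ and $\|\widehat{\bs U}\bu\|_1\le2\rho d\|\bu\|_\infty\le3\sqrt{\rho d}$. Also $\|\widehat{\bs U}\bu\|_2\le1$, and $\Z\bu\sim\mathcal N(0,(\I+\bu\bu^\top)/d)$ given $\bu$. Splitting the entries of $\Z\bu$ at the level $\rho^{-1/4}/\sqrt d$ gives
\[
\ip{\Z\bu}{\widehat{\bs U}\bu}\le e_\rho+o(1),\qquad e_\rho:=3\rho^{1/4}+\big(\E(|G|-\rho^{-1/4})_+^2\big)^{1/2}.
\]
Let $a=\bu^\top\widehat{\bs U}\bu$. The compression of $\widehat{\bs U}$ to $\bu^\perp$ is positive semidefinite with trace $1-a$, and $\bu^\top\Z\bu\to0$. Comparing $\widehat{\bs U}$ with the feasible point $\bu\bu^\top$ and using (F1), we get
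\[
\nu-\tfrac\rho2-o(1)\le\ip{\Y}{\widehat{\bs U}}\le\nu a+2(1-a)+2e_\rho+o(1).
\]
Therefore $\|\widehat{\bs U}-\bu\bu^\top\|_F^2\le2(1-a)\le(\rho+4e_\rho)/(\nu-2)+o(1)$. This bound vanishes as $\rho\to0$.

\paragraph{Proof of (iii).}
Suppose that such a denoiser $\D$ exists. We construct a test that contradicts Assumption~\ref{ass:wishart} with $\alpha=1-\delta/2$ and $\beta=-1+\delta^3$, where $\delta\in(0,1/2)$ is small.

\emph{Step 1: quiet planting} \citep{bkw}.
Let $\mathcal L$ be the span of the first $N=\lfloor(1-\delta)d\rfloor$ samples. Let $\bs\Lambda$ be the diagonal matrix of eigenvalues of an independent GOE matrix, in decreasing order. Let the columns of $\bs O$ be a uniformly random orthonormal basis of $\mathcal L^\perp$, followed by one of $\mathcal L$. The test computes
\[
\Y'=\bs O\bs\Lambda\bs O^\top\qquad\text{and}\qquad\W=\D(\Y').
\]
Under both hypotheses, $\|\Y'\|_{\rm op}\to2$, so $\|\W\|_F\le B$ with high probability.

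In Steps 1--3 we now assume that the samples are spiked. Let $\bs S$ be the $d\times N$ matrix of the first $N$ samples. Then $\|\bs S^\top\bu\|^2\le(\delta^3+o(1))d$. The component of $\bs S$ in $\bu^\perp$ is standard Gaussian, so by (F3) the least singular value of $\bs S$ is at least $(\delta/2-o(1))\sqrt d$. The projection of $\bu$ on $\mathcal L$ therefore has squared norm at most $4\delta+o(1)$. On $\mathcal L^\perp$, the matrix $\Y'$ has its top $d-N$ eigenvalues. By (F1) we can thus fix $\delta$ so small that, with high probability,
\begin{equation}\label{eq:quiet}
\bu^\top\Y'\bu\ge2-\tfrac14(2-\nu).
\end{equation}

\emph{Step 2: coupling with a true noisy image.}
This step is used only in the analysis. Let $\bw$ be an independent uniform unit vector, and set
\[
\bq=\frac{\bu-\bw}{\|\bu-\bw\|},\qquad\bs R=\I-2\bq\bq^\top,\qquad\Z=\bs R\Y'\bs R,\qquad\Y=\nu\bu\bu^\top+\Z.
\]
The reflection $\bs R$ exchanges $\bu$ and $\bw$. We claim that $\Z$ is a GOE matrix independent of $\bv$.

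Condition on $(\bv,\bs\Lambda)$. If $\bs H$ is orthogonal and fixes $\bu$, then $(\bs H\bs O,\bs H\bw)$ has the same law as $(\bs O,\bw)$, and this substitution changes $\bs R\bs O$ into $\bs H\bs R\bs O$. So the law of $\bs R\bs O$ is invariant under left multiplication by the stabilizer of $\bu$. The orbits of this action are indexed by $(\bs R\bs O)^\top\bu=\bs O^\top\bw$, which is uniform on the sphere. Hence $\bs R\bs O$ is Haar distributed, which proves the claim.

The accuracy of $\D$ therefore applies to $\Y$. With $\bs a=\Y'\bq-(\bq^\top\Y'\bq)\bq$, direct expansion gives
\begin{equation}\label{eq:diff}
\Y'-\Y=2(\bq\bs a^\top+\bs a\bq^\top)-\nu\bu\bu^\top .
\end{equation}
Since $\bs a\perp\bq$ and $\|\bs a\|\le2+o(1)$, we have $\|\Y'-\Y\|_F\le4\sqrt2+\nu+o(1)$, which is at most $8$ with high probability.

\emph{Step 3: monotonicity reveals the spike.}
By Eq.~\eqref{eq:quiet} and $\bu^\top\Z\bu\to0$, we have $\ip{\X}{\Y'-\Y}\ge\frac34\nu(2-\nu)-o(1)$. Monotonicity and accuracy then give
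\[
\ip{\W}{\Y'-\Y}\ge\ip{\D(\Y)}{\Y'-\Y}\ge\Big(\frac34-\frac8{16}\Big)\nu(2-\nu)-o(1).
\]
On the other hand, $\bw$ is independent of $(\W,\bu)$, so $\|\W\bw\|\to0$ and $\|\bu-\bw\|\to\sqrt2$. By Eq.~\eqref{eq:diff},
\[
\ip{\W}{\Y'-\Y}\le4\|\bs a\|\,\|\W\bq\|+\nu\|\W\bu\|\le8\|\W\bu\|+o(1).
\]
Thus $\|\W\bu\|\ge c:=\nu(2-\nu)/40$ with high probability.

\emph{Step 4: the test.}
Average $\|\W\bs s\|^2-\|\W\|_F^2$ over the unused samples $\bs s$, of which there are about $\delta d/2$. Given $\W$ and $\bv$, the terms are independent with variance at most $2\|\W\|_F^4$. Their mean is $0$ for standard samples. For spiked samples it is $\beta\|\W\bv\|^2$, which is at most $-c^2/2$ with high probability. Comparing the average with $-c^2/4$ distinguishes the two cases with vanishing error. An error of $1/d$ in $\W$ changes these estimates by $o(1)$. This contradicts Assumption~\ref{ass:wishart}. \qed

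\subsection{Proof of Theorem~\ref{thm:damp}}

The idea is to integrate the learned score along a long random path. This estimates the difference of $\log p_\sigma$ between the two ends of the path. The mean value at the far end depends only weakly on the starting point, even if the path has not mixed.

\paragraph{Construction.}
Constants $C$ depend only on $\sigma$. Let $K=\lceil C_0n/\varepsilon\rceil$, with $C_0=C_0(\sigma)$ large, and set
\[
s=K^{-4},\quad t=K^{-36},\quad J=K^{40},\quad T=Jt=K^4,\quad B=K^5,\quad N=K^{67}.
\]
Write $\tau_t^2=\sigma^2(1-e^{-2t})$ and $\bv(\z)=(\Dh(\z)-\z)/\sigma^2$. From a point $\z_0$, run the chain
\begin{equation}\label{eq:chain}
\z_{j+1}=e^{-t}\z_j+(1-e^{-t})\Dh(\z_j)+\tau_t\bs\zeta_j,
\end{equation}
with independent standard Gaussian vectors $\bs\zeta_j$. Form the sum
\[
S=\frac12\sum_{j=0}^{J-1}\ip{\bv(\z_j)+\bv(\z_{j+1})}{\z_j-\z_{j+1}}.
\]
Let $[S]_B$ denote its truncation to $[-B,B]$. Define
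\[
\widehat H(\z)=\E\big[[S]_B\mid\z_0=\z\big],\qquad Qu(\z)=\E\,u(e^{-s}\z+\tau_s\bs\zeta),\qquad g_\sigma=-\sigma^2Q\widehat H .
\]

\paragraph{Proof of (i) and (ii).}
For measurable $u$ of polynomial growth, differentiating the Gaussian kernel gives
\begin{equation}\label{eq:grad}
\nabla Qu(\z)=e^{-s}\tau_s^{-1}\,\E\big[\bs\zeta\,u(e^{-s}\z+\tau_s\bs\zeta)\big].
\end{equation}
One draw of $\bs\zeta$ and one path thus give an unbiased estimate of $\nabla g_\sigma(\z)$. It uses $J+1\le N$ calls and has second moment at most $CnB^2/s\le N$. Moreover $|g_\sigma|\le\sigma^2B$, and a second differentiation gives $\|\nabla^2g_\sigma\|\le CB/s\le N$. Proposition~\ref{prop:descent} now gives (ii).

\paragraph{Proof of (iii).}
Let $U=\log p_\sigma$, and let $\|\cdot\|_2$ denote the norm of $L^2(p_\sigma)$. The prior lies in $[-1,1]^n$, and the derivatives of $U+\|\cdot\|^2/(2\sigma^2)$ are rescaled posterior cumulants. Hence
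\begin{equation}\label{eq:U}
|U(\z)-U(0)|\le C(n+\|\z\|^2),\qquad\|\nabla^2U\|\le Cn,\qquad\|\nabla^3U\|\le Cn^{3/2}.
\end{equation}

\emph{Step 1: an ideal chain.}
Let $P_t$ be the Markov kernel obtained from Eq.~\eqref{eq:chain} by replacing $\Dh(\z_j)$ with a fresh posterior sample $\x\sim p(\cdot\mid\z_j)$. If $\z_0\sim p_\sigma$, then given $\x$ the pair $(\z_0,\z_1)$ is a stationary Ornstein--Uhlenbeck pair centered at $\x$. So $P_t$ preserves $p_\sigma$ and is self-adjoint. Expanding $u$ in Hermite polynomials around $\x$ gives
\[
\ip{u}{P_tu}=\sum_{i\ge0}a_ie^{-it},
\]
with $a_i\ge0$ independent of $t$. Hence $0\preceq P_t\preceq \mathrm{Id}$. Put $\mathcal E_t(u)=\E(u(\z_1)-u(\z_0))^2=2\ip{u}{u-P_tu}$. The same expansion shows that $\mathcal E_t(u)/t$ is nonincreasing in $t$. By the spectral theorem and $\max_{0\le r\le1}r^{2J}(1-r)\le1/(2J)$,
\begin{equation}\label{eq:far}
\frac{\mathcal E_s(P_t^JU)}s\le\frac{\mathcal E_t(P_t^JU)}t\le\frac{\mathrm{Var}_{p_\sigma}(U)}{T}\le\frac{Cn^2}T .
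\end{equation}

\emph{Step 2: a gradient bound.}
We claim that, for $u$ of polynomial growth,
\begin{equation}\label{eq:dir}
\|\nabla Qu\|_2^2\le Cn\,\mathcal E_s(u)/s .
\end{equation}
Under $P_s(\z,\cdot)$, the vector $(\z_1-e^{-s}\z)/\tau_s$ has density $\Lambda(\bs\zeta)=\E_{\x\mid\z}\,e^{\ip{\bs a}{\bs\zeta}-\|\bs a\|^2/2}$ with respect to $\mathcal N(0,\I)$. Here $\bs a=(1-e^{-s})\x/\tau_s$, and $\|\bs a\|^2\le ns/\sigma^2\le1$. By Jensen's inequality,
\[
\E\big[\|\bs\zeta\|^2/\Lambda(\bs\zeta)\big]\le\E_{\x\mid\z}\,e^{\|\bs a\|^2}(n+\|\bs a\|^2)\le6n .
\]
Subtract $u(\z)$ inside the expectation in Eq.~\eqref{eq:grad}, and apply the Cauchy--Schwarz inequality with weight $\Lambda$. This gives
\[
\|\nabla Qu(\z)\|^2\le6n\,\tau_s^{-2}\int(u(\z_1)-u(\z))^2\,P_s(\z,\mathrm d\z_1).
\]
Integrating against $p_\sigma$ proves Eq.~\eqref{eq:dir}.

\emph{Step 3: comparison of the two chains.}
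Put $\kappa=(1-e^{-t})^2/\tau_t^2\le t/\sigma^2$, and let $\x,\x'$ be independent posterior samples at $\z$. The $\chi^2$-divergence of one ideal step from one step of Eq.~\eqref{eq:chain} is
\[
\E\,e^{\kappa\ip{\x-\Dh(\z)}{\x'-\Dh(\z)}}-1\le\kappa\|\D_\sigma(\z)-\Dh(\z)\|^2+16\kappa^2n^2,
\]
where we used $e^r\le1+r+r^2$ for $|r|\le4n\kappa\le1$. This also bounds the Kullback--Leibler divergence of one step. By the chain rule and stationarity, the Kullback--Leibler divergence between the two path laws, averaged over $\z_0\sim p_\sigma$, is at most $CT(N^{-1}+tn^2)$.

Along the stationary ideal chain, $\z_{j+1}-\z_j\sim\mathcal N(0,2\sigma^2(1-e^{-t})\I)$ and $\E\|\bv(\z_j)-\nabla U(\z_j)\|^2\le C/N$. Put $F=U(\z_0)-U(\z_J)$. By Eq.~\eqref{eq:U}, the trapezoid rule for $\nabla U$ has error at most $Cn^{3/2}\|\z_{j+1}-\z_j\|^3$ on each segment. Therefore
\[
\E|S-F|\le CT\Big(n^3\sqrt t+\sqrt{n/(Nt)}\Big),\qquad\E F^4\le Cn^4 .
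\]
Let $H=U-P_t^JU$, which is $\E[F\mid\z_0]$ for the ideal chain. We change the path law using Pinsker's inequality. We then use $([S]_B-[F]_B)^2\le2B|S-F|$ and $([F]_B-F)^2\le F^4/B^2$. Since $n\le K$, the result is
\begin{equation}\label{eq:H}
\|\widehat H-H\|_2^2\le C\Big(B^2T(N^{-1}+tn^2)+BT\big(n^3\sqrt t+\sqrt{n/(Nt)}\big)+\frac{n^4}{B^2}\Big)\le CK^{-6}.
\end{equation}

\emph{Step 4: conclusion.}
Since $\D_\sigma=\mathrm{Id}+\sigma^2\nabla U$,
\[
\sigma^{-2}(\D^{\rm GS}_\sigma-\D_\sigma)=\nabla Q(\widehat H-H)-\nabla QP_t^JU+(\nabla QU-\nabla U).
\]
By Eqs.~\eqref{eq:dir} and \eqref{eq:H} and the bound $\mathcal E_s(u)\le4\|u\|_2^2$, the first term has squared norm at most $CnK^{-6}/s$. By Eqs.~\eqref{eq:far} and \eqref{eq:dir}, the second has squared norm at most $Cn^3/T$. For the third, $\nabla QU=e^{-s}Q\nabla U$ and Eq.~\eqref{eq:U} give the bound $Cn^3s$. Each bound is at most $C/K$. Hence $\|\D^{\rm GS}_\sigma-\D_\sigma\|_2^2\le\varepsilon$ when $C_0$ is large. \qed

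\begin{thebibliography}{99}\small

\bibitem[Bai and Silverstein(2010)]{bai}
Z.~Bai and J.~W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.

\bibitem[Bandeira et~al.(2020)]{bkw}
A.~S. Bandeira, D.~Kunisky, and A.~S. Wein. Computational hardness of certifying bounds on constrained PCA problems. In \emph{ITCS}, 2020. arXiv:1902.07324.

\bibitem[Benaych-Georges and Nadakuditi(2011)]{bgn}
F.~Benaych-Georges and R.~R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. \emph{Advances in Mathematics}, 227, 2011.

\bibitem[Bubeck et~al.(2019)]{bubeck}
S.~Bubeck, Y.~T. Lee, E.~Price, and I.~Razenshteyn. Adversarial examples from computational constraints. In \emph{ICML}, 2019.

\bibitem[Chewi et~al.(2025)]{chewi}
S.~Chewi, A.~Kalavasis, A.~Mehrotra, and O.~Montasser. DDPM score matching and distribution learning. Preprint, 2025.

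\bibitem[d'Aspremont et~al.(2007)]{aspremont}
A.~d'Aspremont, L.~El~Ghaoui, M.~I. Jordan, and G.~R.~G. Lanckriet. A direct formulation for sparse PCA using semidefinite programming. \emph{SIAM Review}, 49, 2007.

\bibitem[Degwekar et~al.(2019)]{degwekar}
A.~Degwekar, P.~Nakkiran, and V.~Vaikuntanathan. Computational limitations in robust classification and win-win results. In \emph{COLT}, 2019. arXiv:1902.01086.

\bibitem[d'Orsi et~al.(2020)]{dorsi}
T.~d'Orsi, P.~K. Kothari, G.~Novikov, and D.~Steurer. Sparse PCA: algorithms, adversarial perturbations and certificates. In \emph{FOCS}, 2020. arXiv:2011.06585.

\bibitem[Fang et~al.(2024)]{fang}
Z.~Fang, S.~Buchanan, and J.~Sulam. What's in a prior? Learned proximal networks for inverse problems. In \emph{ICLR}, 2024.

\bibitem[Gupta et~al.(2024)]{gupta}
S.~Gupta, A.~Jalal, A.~Parulekar, E.~Price, and Z.~Xun. Diffusion posterior sampling is computationally intractable. In \emph{ICML}, 2024. arXiv:2402.12727.

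\bibitem[H{\aa}stad et~al.(1999)]{hill}
J.~H{\aa}stad, R.~Impagliazzo, L.~A. Levin, and M.~Luby. A pseudorandom generator from any one-way function. \emph{SIAM Journal on Computing}, 28, 1999.

\bibitem[Hurault et~al.(2022a)]{hurault2022a}
S.~Hurault, A.~Leclaire, and N.~Papadakis. Gradient step denoiser for convergent plug-and-play. In \emph{ICLR}, 2022.

\bibitem[Hurault et~al.(2022b)]{hurault2022b}
S.~Hurault, A.~Leclaire, and N.~Papadakis. Proximal denoiser for convergent plug-and-play optimization with nonconvex regularization. In \emph{ICML}, 2022.

\bibitem[Montanari and Venkataramanan(2021)]{mv}
A.~Montanari and R.~Venkataramanan. Estimation of low-rank matrices via approximate message passing. \emph{Annals of Statistics}, 49, 2021. arXiv:1711.01682.

\bibitem[Papadimitriou et~al.(2008)]{pss}
C.~Papadimitriou, M.~Schapira, and Y.~Singer. On the hardness of being truthful. In \emph{FOCS}, 2008.

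\bibitem[Pesquet et~al.(2021)]{pesquet}
J.-C. Pesquet, A.~Repetti, M.~Terris, and Y.~Wiaux. Learning maximally monotone operators for image recovery. \emph{SIAM Journal on Imaging Sciences}, 14, 2021.

\bibitem[Pritchard and Parhi(2026)]{pritchard}
H.~Pritchard and R.~Parhi. Plug-and-play methods provably converge even with improperly trained denoisers: convergence by architectural design. arXiv:2609.33087, 2026.

\bibitem[Ryu et~al.(2019)]{ryu}
E.~K. Ryu, J.~Liu, S.~Wang, X.~Chen, Z.~Wang, and W.~Yin. Plug-and-play methods provably converge with properly trained denoisers. In \emph{ICML}, 2019.

\bibitem[Shoushtari et~al.(2024)]{shoushtari}
S.~Shoushtari, J.~Liu, E.~P. Chandler, M.~S. Asif, and U.~S. Kamilov. Prior mismatch and adaptation in PnP-ADMM with a nonconvex convergence analysis. In \emph{ICML}, 2024.

\bibitem[Sinha et~al.(2026)]{sinha}
A.~Sinha, T.~Mukherjee, and K.~N. Chaudhury. Stabilizing deep reconstruction operators with contractive anchoring. arXiv:2607.23341, 2026.

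\bibitem[Stockmeyer(1983)]{stockmeyer}
L.~Stockmeyer. The complexity of approximate counting. In \emph{STOC}, 1983.

\bibitem[Terris et~al.(2024)]{terris}
M.~Terris, T.~Moreau, N.~Pustelnik, and J.~Tachella. Equivariant plug-and-play image reconstruction. In \emph{CVPR}, 2024.

\bibitem[Venkatakrishnan et~al.(2013)]{venkat}
S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg. Plug-and-play priors for model based reconstruction. In \emph{IEEE GlobalSIP}, 2013.

\bibitem[Wei et~al.(2024)]{wei}
D.~Wei, P.~Chen, and F.~Li. Learning pseudo-contractive denoisers for inverse problems. In \emph{ICML}, 2024.

\bibitem[Xu et~al.(2026a)]{xu2026a}
G.~Xu, J.~Li, and J.~Tang. A new convergence analysis of plug-and-play proximal gradient descent under prior mismatch. arXiv:2601.09831, 2026.

\bibitem[Xu et~al.(2026b)]{xu2026b}
G.~Xu, J.~Li, and J.~Tang. Domain adaptation of mismatched proximal denoiser for plug-and-play image reconstruction. arXiv:2607.14894, 2026.

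\bibitem[Xu et~al.(2020)]{xu2020}
X.~Xu, Y.~Sun, J.~Liu, B.~Wohlberg, and U.~S. Kamilov. Provable convergence of plug-and-play priors with MMSE denoisers. \emph{IEEE Signal Processing Letters}, 27, 2020.

\end{thebibliography}

\end{document}
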